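# Sharing the Pool: One Rival Caps the Gain from Markdown Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the unit-demand pool model of Cui, Jia and Lavastida, myopic customers check a monopolist's price at Poisson times and leave after one purchase. With $k$ valuations, a markdown can earn up to $k$ times as much as the best fixed price. We ask how much of this gain survives when $N$ identical sellers draw on the **same** pool. Customers never compare prices, so sellers affect one another only by depleting the pool.

For every instance, we prove that the game in non-adaptive policies has exactly one pure Nash equilibrium, in which all sellers follow the same markdown. Its total revenue is between $1$ and $1+1/N+\dots+1/N^{k-1}$ times that of the best fixed price. Thus one rival cuts the factor from $k$ to less than $2$. Conversely, a monopolist earns at most $k-(k-1)/N$ times the equilibrium revenue. All three bounds are tight for every $k$ and $N$. Prices and revenue fall as $N$ grows. With many sellers and frequent visits, the division of surplus converges to the consumer-optimal point of Bergemann, Brooks and Morris, although no seller observes anything about any customer.

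## 1. Introduction

A markdown is profitable because it sorts customers. The seller holds a high price until most high-valuation customers have bought, and only then serves the rest. Cui, Jia and Lavastida (2023) capture this with the **pool** model, in which a fixed population returns repeatedly to check the price. In the more familiar **stream** model, each visit brings a fresh valuation, and a fixed price is optimal. In the unit-demand pool, the gain over a fixed price can be arbitrarily large.

However, this gain requires patience, and a seller can afford patience only if the customers will still be there later. Suppose that several shops carry the same jacket. A shopper occasionally walks into one of them and buys if the price is acceptable. A shop that marks down early spoils some future high-price sales, but most of those sales would have gone to its rivals. The pool has become a common resource.

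It is not clear what to expect. Each shop is a monopolist at the moment of a visit, so the shops might keep a fixed share of the gain from sorting. They might instead race to the lowest price and earn far less than a fixed price would. They might also split the market, with one shop staying expensive while another runs temporary sales. We show that none of these describes the equilibrium in general. The shops mark down together, and their total revenue is always within a factor $N/(N-1)$ of the fixed-price revenue.

### 1.1. The Shared Pool: An Informal Description

There are $N$ sellers with unlimited inventory and a pool of unit-demand customers with $k$ distinct valuations. Each customer shops according to a Poisson process with *interaction rate* $\lambda$. On each trip she visits a uniformly random seller. If his price is at most her valuation, she buys and leaves. The sellers know the valuation distribution and simultaneously choose price paths, which need not be monotone. For $N=1$, this is the detail-dependent, non-adaptive problem of Cui et al. (2023).

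### 1.2. Our Contributions

Let $M$ be the static monopoly revenue and $U$ the sum of all valuations.

| Sellers | Prices | Revenue relative to best fixed price | (Revenue, consumer surplus) as $\lambda\to\infty$ |
|---|---|---|---|
| $N=1$ | markdown | $1$ to $k$ | $(U,0)$ |
| $N\ge2$ | unique equilibrium, a common markdown | $1$ to $\sum_{j<k}N^{-j}$ | sum $U$, revenue in $[M,\frac{N}{N-1}M]$ |
| $N\to\infty$ | monopoly price of the remaining pool | exactly $1$ | $(M,U-M)$ |

*Table 1. The first row follows from Cui et al. (2023). The other two are new.*

**1. A Unique Equilibrium.** We make no regularity assumption on demand (Theorem 1).

(a) **Symmetry and Monotonicity.** Among all profiles of measurable price paths, only a common markdown can be an equilibrium.

(b) **Existence and Uniqueness.** Exactly one common markdown satisfies the first-order conditions. We show that it withstands every deviation by comparing a deviating seller with a monopolist who discounts revenue and faces a reweighted pool.

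**2. Tight Revenue Bounds.** Both results rest on a conservation law for the equilibrium.

(a) **Against a Fixed Price.** Total revenue is between $1$ and $\sum_{j=0}^{k-1}N^{-j}$ times the best fixed-price revenue (Theorem 2).

(b) **Against a Monopolist.** The sellers' price of anarchy is exactly $k-(k-1)/N$ (Theorem 3).

**3. From One Seller to Many.**

(a) **Entry.** An additional seller weakly lowers the price at every time, lowers total revenue and raises consumer surplus (Theorem 4).

(b) **The Competitive Limit.** As $N\to\infty$, the sellers price the remaining pool as if it were a stream. At every instant this earns exactly as much as the best fixed price, yet over a long horizon it serves the whole market (Theorem 5).

### 1.3. Related Work

#### 1.3.1. The Pool Model

The closest work is Cui et al. (2023). We use their model, their revenue formula for markdowns and their observation that it is concave. They also show that a monopolist has an optimal non-adaptive policy that is a markdown, and they study unknown demand. To our knowledge, competition in their model has not been considered.

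#### 1.3.2. Dynamic Pricing Under Competition

Kalish (1983) studies monopoly pricing in a saturating market. Dockner and Jørgensen (1988) study open-loop oligopoly versions, in which demand depends on cumulative sales. Cumulative sales do not describe a pool once prices can rise, so we must track every valuation. Gallego and Hu (2014) analyze open-loop equilibria in which time periods are linked by inventory. Rouskas (2020) studies skimming in a two-period duopoly with search and two valuations. Lucier and Saxena (2025) compare a competing seller's revenue with monopoly revenue in a static Stackelberg game.

Two of our tools are standard. Lemma 1 is an instance of Pontryagin's maximum principle. Lemma 2 is the usual comparison argument for off-diagonally monotone systems (see Rheinboldt 1970).

#### 1.3.3. The Static Monopoly Benchmark

Diamond (1971) shows that search frictions can sustain the monopoly price among many sellers. The same happens trivially in a shared stream, where sellers do not affect one another. Coase (1972) argues that strategic buyers erode a durable-goods monopolist's profit. Berbeglia et al. (2014) place that profit between one and two times the static monopoly profit, for a class of equilibria with finitely many strategic buyers. Our factor of two has a different source, since our buyers are myopic.

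Bergemann et al. (2015) show that market segmentation attains exactly those outcomes with revenue at least $M$, nonnegative consumer surplus and total surplus at most $U$. We reach their consumer-optimal point $(M,U-M)$ through competition and public prices.

## 2. Formulation

### 2.1. The Shared Pool

The price set is $\mathcal P=\{p_1>\dots>p_k\}$ with $p_k>0$. There are $n_j>0$ customers of *type* $j$, with valuation $p_j$. We allow real $n_j$, which can be read as expected counts. We rescale time so that the horizon is $[0,\lambda]$, where $0<\lambda<\infty$, and each customer shops at rate $1$. She then meets each seller at rate
$$\theta:=1/N.$$

A *policy* for seller $i$ is a measurable map $X^i:[0,\lambda]\to\mathcal P$. We identify policies that agree almost everywhere. The expected number of customers who remain at time $t$ and have valuation at least $q$ is
$$A_t(q)=\sum_{\ell:\,p_\ell\ge q}n_\ell\exp\Big(-\theta\sum_{i=1}^N\int_0^t\mathbb 1(X^i_s\le p_\ell)\,ds\Big).$$
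Seller $i$ has expected revenue
$$\mathrm{Rev}_i=\theta\int_0^\lambda X^i_t\,A_t(X^i_t)\,dt.$$

**Definition 1 (Equilibrium).** A profile $(X^1,\dots,X^N)$ is an *equilibrium* if each $X^i$ maximizes $\mathrm{Rev}_i$ given the other policies.

**Remark 1.** The equilibria are unchanged if sellers may post any nonnegative price. Rounding a price up to the nearest valuation changes no purchase decision. Lowering a price above $p_1$ to $p_1$ can only make a type-1 customer pay this seller her full valuation. Either change strictly raises his revenue if it is made on a set of positive measure. In particular, assuming $n_j>0$ loses no generality.

### 2.2. Fixed Prices and Markdowns

Let $D(q)=A_0(q)$, $M=\max_q qD(q)$ and $U=\sum_jn_jp_j$. A maximizer of $qD(q)$ is a *monopoly price*. The best common fixed price earns a total of
$$\mathrm{FIX}=M(1-e^{-\lambda}).$$

A *markdown* is described by its switching times, a point of
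$$K=\{T:\ 0=T_0\le T_1\le\dots\le T_k=\lambda\}.$$
It posts $p_j$ on $[T_{j-1},T_j)$, which may be empty. Put $\delta_j=p_j-p_{j+1}$ with $p_{k+1}=0$, and define
$$a_j(T)=\sum_{\ell\le j}n_\ell\, e^{-(T_j-T_{\ell-1})},\qquad y_j(T)=\sum_{\ell>j}\delta_\ell\big(1-e^{-(T_\ell-T_j)}\big).$$
Suppose that all sellers follow $T$. Then $a_j=A_{T_j}(p_j)$ counts the customers who would have paid $p_j$ but missed it. The quantity $y_j$ is the expected payment of a customer who is present at time $T_j$ and has valuation at least $p_{j+1}$. The total revenue is
$$\mathrm{Rev}(T)=\sum_{j=1}^kn_j\,y_{j-1}(T).\tag{1}$$
This is the formula of Cui et al. (2023). It is concave in $T$ because each $y_j$ is.

## 3. The Equilibrium

For $1\le j<k$, define
$$F^\theta_j(T)=\delta_j\,a_j(T)-n_{j+1}\big(p_{j+1}-\theta\, y_j(T)\big).\tag{2}$$
This measures one seller's incentive to delay the $j$-th price cut. By waiting, he collects an extra $\delta_j$ from the high-valuation customers who visit him. He also turns away type-$(j+1)$ customers, and he recovers only a share $\theta$ of what they pay later.

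We call a vector $f\in\mathbb R^{k-1}$ *normal at* $T\in K$ if $\sum_{j=1}^{k-1}f_j(S_j-T_j)\le0$ for all $S\in K$. When $T$ uses every price, this means $f=0$.

**Theorem 1 (Unique Equilibrium).** *For every instance and every $N\ge1$, there is exactly one equilibrium. In it, all sellers follow the same markdown $T^N$, which is the unique $T\in K$ such that $F^\theta(T)$ is normal at $T$.*

We write $R_N=\mathrm{Rev}(T^N)$. Thus $R_1$ is the monopolist's optimal non-adaptive revenue.

For example, take $(p_1,p_2)=(2,1)$ and $n_1=n_2=1$, so that $M=2$ and $U=3$. The switching time solves $1-e^{-T_1}=\theta(1-e^{-(\lambda-T_1)})$. As $\lambda\to\infty$, the high type pays the high price with probability tending to $1/N$, and $R_N\to2+1/N$.

Theorem 1 follows from Propositions 1, 2 and 4 below. Proofs not given here are in Appendix A.

### 3.1. Every Equilibrium Is a Common Markdown

Fix any profile and write $\vee$ for the maximum. Define
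$$W^i_t(q)=\theta\int_t^\lambda X^i_s\,A_s(q\vee X^i_s)\,ds,\qquad G^i_t(q)=qA_t(q)-W^i_t(q).$$
Here $W^i_t(q)$ is seller $i$'s future revenue from customers with valuation at least $q$. We call $G^i_t(q)$ the *net gain* of price $q$. It is Lipschitz in $t$, and almost everywhere
$$\dot G^i_t(q)=-\theta q\sum_{i'=1}^NA_t(q\vee X^{i'}_t)+\theta X^i_t\,A_t(q\vee X^i_t).\tag{3}$$
We drop the superscript when all sellers use the same policy from time $t$ on.

**Lemma 1 (Maximum Principle).** *If $X^i$ is a best response, then $X^i_t$ maximizes $G^i_t$ over $\mathcal P$ for almost every $t$.*

**Proposition 1 (Symmetry and Monotonicity).** *In any equilibrium, all sellers follow the same markdown $T$, and $F^\theta(T)$ is normal at $T$.*

The proof works backward from the deadline. If the sellers agree from time $t$ on, then their net gains at $t$ coincide. Any disagreement just before $t$ must therefore come from a tie at $t$. We show that just before a tie, every seller strictly prefers the highest tied price, whichever tied prices his rivals post.

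### 3.2. The Switching Times

We order $K$ coordinatewise. Thus $T\le T'$ means that $T$ posts a weakly lower price at every time.

**Lemma 2 (Largest Lag).** *Let $f$ be normal at $T$ and $f'$ be normal at $T'$. Suppose that $c=\max_j(T_j-T'_j)>0$, and let $I$ be the set of maximizing indices. Then*
$$\sum_{j\in I}f_j\ \ge\ 0\ \ge\ \sum_{j\in I}f'_j.$$
*Moreover, $T_j-T_\ell\ge T'_j-T'_\ell$ for all $j\in I$ and $0\le\ell\le k$, strictly if $\ell=0$.*

*Proof.* Note that $0,k\notin I$. For small $\varepsilon>0$,
$$T-\varepsilon\mathbb 1_I=\min(T,\,T'+c-\varepsilon),\qquad T'+\varepsilon\mathbb 1_I=\max(T',\,T-c+\varepsilon).$$
Both vectors are therefore nondecreasing and lie in $K$. Normality gives the first claim. The second restates $T_j-T'_j\ge T_\ell-T'_\ell$, whose right side is $0$ when $\ell=0$. ∎

**Proposition 2 (Existence and Comparison).** *For each $\theta\in(0,1]$, there is exactly one $T\in K$ at which $F^\theta(T)$ is normal. It is nondecreasing in $\theta$.*

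*Proof.* View $K$ as a compact convex subset of $\mathbb R^{k-1}$. By Brouwer's theorem, the map sending $T$ to the projection of $T+F^\theta(T)$ onto $K$ has a fixed point. At such a point $F^\theta(T)$ is normal.

Let $T,T'$ be solutions for $\theta\le\theta'$, and suppose that $T\not\le T'$. For $j\in I$, the second part of Lemma 2 gives $a_j(T)<a_j(T')$ and $0\le y_j(T)\le y_j(T')$. Hence $F_j^\theta(T)<F_j^{\theta'}(T')$ for all $j\in I$, which contradicts the first part. So $T\le T'$. Taking $\theta=\theta'$ gives uniqueness. ∎

### 3.3. No Deviation Is Profitable

First-order conditions do not exclude large deviations, such as a deep sale followed by a return to a high price. To handle these, we treat the rivals' sales as a form of discounting.

Let $r=1-\theta$. Given positive weights $\nu_1,\dots,\nu_k$ and a horizon $L$, define
$$J(X)=\theta\int_0^Le^{-rt}X_t\,B_t(X_t)\,dt,\qquad B_t(q)=\sum_{\ell:\,p_\ell\ge q}\nu_\ell\exp\Big(-\theta\int_0^t\mathbb 1(X_s\le p_\ell)\,ds\Big).$$
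This is the revenue of a monopolist with interaction rate $\theta$ and discount rate $r$.

**Proposition 3 (Markdowns Under Discounting).** *For all positive weights and every horizon, some markdown maximizes $J$ over all policies.*

For $r=0$, this is the monotonicity result of Cui et al. (2023), which they prove by swapping adjacent prices. For $r>0$, a swap can lose money because it postpones the revenue from low types. We use a differential inequality instead.

**Proposition 4 (Global Optimality).** *Suppose that $F^\theta(T)$ is normal at $T$. If all other sellers follow $T$, then $T$ is a best response.*

*Proof.* By time $t$, the rivals have multiplied the number of type-$\ell$ customers by
$$e^{-r\max(t-T_{\ell-1},\,0)}\ \le\ e^{-rt}\,e^{rT_{\ell-1}}.$$
Take $L=\lambda$ and $\nu_\ell=n_\ell e^{rT_{\ell-1}}$. Then any policy $X$ earns at most $J(X)$. The markdown $T$ earns exactly $J(T)$, since it sells to type $\ell$ only from time $T_{\ell-1}$ on. By Proposition 3, it suffices to show that $T$ maximizes $J$ on $K$.

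For $S\in K$, integration gives $J(S)=\theta\sum_\ell\nu_\ell e^{-rS_{\ell-1}}y_{\ell-1}(S)$. Hence
$$\partial_jJ(S)=\theta e^{-rS_j}\Big[\delta_j\sum_{\ell\le j}\nu_\ell\, e^{-\theta(S_j-S_{\ell-1})}-\nu_{j+1}\big(p_{j+1}-\theta y_j(S)\big)\Big].\tag{4}$$
Call $S$ *stationary* if $\nabla J(S)$ is normal at $S$. Every maximizer is stationary. So is $T$, because our choice of weights gives $\nabla J(T)=\theta F^\theta(T)$.

It remains to show that there is only one stationary point. Suppose that $S,S'$ are stationary and $S\not\le S'$, and take $c,I$ from Lemma 2. For $j\in I$, the bracket in (4) is strictly smaller at $S$ than at $S'$, and $S_j=S'_j+c$. Therefore
$$0\le\sum_{j\in I}\partial_jJ(S)<e^{-rc}\sum_{j\in I}\partial_jJ(S')\le0,$$
a contradiction. ∎

**Remark 2.** Suppose that there are $n$ customers with i.i.d. types and expected counts $n_j$. Then a seller cannot gain by adapting his price to observed sales either. Until a given customer buys, he posts the path that he would post if she were absent. That path is independent of her type and her visits. Conditioning on it and applying Proposition 4, his expected revenue from her is at most $1/n$ of his equilibrium revenue.

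## 4. Equilibrium Revenue

From now on, all quantities refer to the equilibrium. We write $X$ for the common price path and $T=T^N$.

### 4.1. Key Component: A Conservation Law

Let $H_t=\max_qG_t(q)$, and let $Q_t=\int_t^\lambda X_sA_s(X_s)\,ds$ be the total revenue after time $t$. By Lemma 1 and continuity, $H_t=G_t(p_j)$ on all of $[T_{j-1},T_j]$ whenever $T_{j-1}<T_j$.

**Lemma 3 (Conservation Law).** *For all $t$, we have $H_t=H_\lambda+(1-\theta)Q_t$.*

*Proof.* The function $H$ is continuous. While $p_j$ is posted, (3) gives $\dot H_t=-(1-\theta)p_jA_t(p_j)=(1-\theta)\dot Q_t$. ∎

A monopolist therefore keeps his net gain constant. With a rival, each unit of industry revenue reduces the net gain by $1-\theta$. The net gain starts at no more than $M$ and ends positive, so revenue is at most $M/(1-\theta)$.

### 4.2. Comparison with a Fixed Price

Applying this argument one price at a time gives the exact constant.

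**Theorem 2 (One Rival Caps the Gain).** *For every instance,*
$$\mathrm{FIX}\ \le\ R_N\ \le\ \Big(1+\frac1N+\dots+\frac1{N^{k-1}}\Big)\,\mathrm{FIX}.$$
*For every $k$ and $N$, neither constant can be improved. In particular, $R_N<\frac N{N-1}\mathrm{FIX}$ for $N\ge2$.*

*Proof.* Every profile satisfies $A_t(q)\ge e^{-t}D(q)$. A seller who always posts a monopoly price thus earns at least $\theta\,\mathrm{FIX}$, which proves the lower bound. The same inequality gives $H_\lambda=\max_qqA_\lambda(q)\ge Me^{-\lambda}$.

Suppose that $p_j$ is posted, and write $s=T_{j-1}<t=T_j$. All sales in $[s,t)$ go to customers with valuation at least $p_j$, so $W_s(p_j)\ge\theta(Q_s-Q_t)$. By Lemma 3,
$$Me^{-\lambda}+(1-\theta)Q_s\ \le\ H_s\ =\ p_jA_s(p_j)-W_s(p_j)\ \le\ M-\theta(Q_s-Q_t).$$
This rearranges to $Q_s\le\mathrm{FIX}+\theta Q_t$. At most $k$ prices are posted and $Q_\lambda=0$, so iterating gives the upper bound. Tightness is shown in Appendix B.2. ∎

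### 4.3. Comparison with a Monopolist

Theorem 2 implies $R_1\le kR_N$. The exact worst case is smaller.

**Theorem 3 (Price of Anarchy).** *For every instance,*
$$R_1\le\Big(k-\frac{k-1}N\Big)R_N.$$
*For every $k$ and $N$, the constant cannot be improved.*

The proof, in Appendix B, compares the two markets type by type. The monopolist's revenue from any one type exceeds a single competitor's revenue from that type by at most $(1-\theta)R_N$. The comparison uses the following description of $H_t$. Let $x_t$ be the expected total sales by time $t$, and let
$$z_t=\theta\int_t^\lambda X_se^{-(s-t)}\,ds.$$
This is one seller's expected revenue from a customer who will buy on her next trip. In particular, $z_{T_j}=\theta y_j(T)$.

**Lemma 4 (Net Gain in Two Variables).** *For every $q\in\mathcal P$ with $q\ge z_t$,*
$$(q-z_t)\big(D(q)-x_t\big)\le H_t.$$
*Equality holds if $q$ is posted immediately before or immediately after $t$.*

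*Proof.* Under a markdown, no customer pays more than the price on her next trip. Hence $W_t(q)\le z_tA_t(q)$, with equality if no future price exceeds $q$. Also $A_t(q)\ge D(q)-x_t$, with equality if no past price is below $q$. So
$$(q-z_t)(D(q)-x_t)\le(q-z_t)A_t(q)\le G_t(q)\le H_t.$$
For a price posted next to $t$, all three inequalities are equalities. ∎

## 5. From One Seller to Many

We now vary $N$ with the customers' total interaction rate held fixed. Let $C_N$ be the expected consumer surplus. The total surplus is
$$R_N+C_N=\sum_jn_jp_j\big(1-e^{-(\lambda-T^N_{j-1})}\big).\tag{5}$$

### 5.1. Entry

**Theorem 4 (Monotonicity in $N$).** *For every $N\ge1$, we have $T^{N+1}\le T^N$, $R_{N+1}\le R_N$ and $C_{N+1}\ge C_N$. The total surplus is nondecreasing in $N$.*

*Proof.* The first claim follows from Proposition 2, and the last then follows from (5). Differentiating (1) gives $\nabla\mathrm{Rev}=F^1$, and $F^1\ge F^{1/N}$ coordinatewise. Put $d=T^{N+1}-T^N\le0$. By concavity and normality,
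$$R_{N+1}-R_N\le\langle F^1(T^N),d\rangle\le\langle F^{1/N}(T^N),d\rangle\le0.$$
Total surplus weakly rises and revenue weakly falls, so $C_{N+1}\ge C_N$. ∎

### 5.2. The Competitive Limit

A very small seller ignores his effect on the pool, as he would in a stream.

**Definition 2 (Greedy Policy).** A common policy $X$ is *greedy* if $X_t$ maximizes $qA_t(q)$ for almost every $t$.

One might expect that re-optimizing against the remaining customers earns more than never changing the price. In fact, it earns exactly the same.

**Proposition 5 (Greedy Equals Fixed).** *Every greedy policy earns total revenue at rate $Me^{-t}$ for almost every $t$.*

*Proof.* The function $M_t=\max_qqA_t(q)$ is Lipschitz. For almost every $t$, the price $q=X_t$ attains the maximum, $M_\cdot$ is differentiable at $t$, and $\dot A_t(q)=-A_t(q)$. The nonnegative function $s\mapsto M_s-qA_s(q)$ vanishes at $t$, so its derivative there is zero. Hence $\dot M_t=-M_t$ almost everywhere, and $M_t=Me^{-t}$. ∎

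The entire benefit of greedy price cuts therefore goes to the customers.

**Theorem 5 (Competitive Limit).**

*(a) As $N\to\infty$, the equilibrium converges to a greedy markdown that starts at a monopoly price.*

*(b) Let $\tau=2\ln\frac{2M}{n_kp_k}$. For all $N\ge2$ and all $\lambda$, we have $T^N_{k-1}\le\tau$ and*
$$U\big(1-e^{\tau-\lambda}\big)-\frac N{N-1}M\ \le\ C_N\ \le\ U-M.$$
*Consequently, $(R_N,C_N)\to(M,U-M)$ as $N,\lambda\to\infty$ at any relative speed.*

The proof is in Appendix C. By (b), competing sellers reach the lowest price after a bounded expected number of trips per customer, however long the horizon is. In contrast, a monopolist who spends equal time at each price earns at least $U(1-e^{-\lambda/k})$, so $(R_1,C_1)\to(U,0)$. For long horizons, entry thus moves the market from one end to the other of the efficient edge of the triangle of Bergemann et al. (2015).

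## 6. Conclusion and Future Directions

We have solved the pricing game among identical sellers who share a unit-demand pool. Large gains from markdowns require exclusive access to the pool, whereas the fixed-price revenue survives any amount of competition. Several questions remain open.

- **Unequal Sellers.** The lower bound in Theorem 2 holds, with the same proof, for any equilibrium with unequal visit rates. Is there a unique equilibrium, and how does the upper bound depend on the market shares?
- **Richer Strategies.** Our uniqueness result concerns pure, non-adaptive policies. Can mixed strategies, or strategies that react to rivals' prices, sustain more revenue?
- **Repeat Purchases.** Cui et al. (2023) also define pools whose valuations decline gradually with each purchase. For which rates of decline does one rival still cap the gain?

## Appendix A. Omitted Proofs from Section 3

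### A.1. Proof of Lemma 1

Since $\mathcal P$ is finite, almost every $t<\lambda$ is a density point of $\{s:X^i_s=X^i_t\}$. Fix such a $t$, put $u=X^i_t$, and replace seller $i$'s price by $q$ on $[t,t+\varepsilon]$.

His revenue in this window changes by $\theta\varepsilon\,(qA_t(q)-uA_t(u))+o(\varepsilon)$. At all later times, the number of type-$\ell$ customers is multiplied by the constant
$$1-\theta\varepsilon\big(\mathbb 1(q\le p_\ell)-\mathbb 1(u\le p_\ell)\big)+o(\varepsilon).$$
His later revenue therefore changes by $-\theta\varepsilon\,(W^i_t(q)-W^i_t(u))+o(\varepsilon)$. The total change is $\theta\varepsilon\,(G^i_t(q)-G^i_t(u))+o(\varepsilon)$, and it cannot be positive. ∎

### A.2. Proof of Proposition 1

Let $t_0$ be the smallest time such that all policies agree with a single markdown almost everywhere on $[t_0,\lambda]$. The time $\lambda$ qualifies, and the minimum exists because $K$ is compact. Suppose that $t_0>0$.

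The net gains of all sellers coincide on $[t_0,\lambda]$. Let $\Gamma$ be the set of maximizers of $G_{t_0}$, with smallest element $b$ and largest element $h$. Let $\pi$ be the price posted just after $t_0$, with $\pi=0$ if $t_0=\lambda$.

**Step 1: $b\ge\pi$.** We may assume that $\pi$ is posted on some interval $(t_0,t_1)$. For $q<\pi$, equation (3) gives
$$\frac d{dt}\big[G_t(\pi)-G_t(q)\big]=-(\pi-q)A_t(\pi)<0$$
on this interval. The bracket is nonnegative at $t_1$ by Lemma 1 and continuity. It is therefore positive at $t_0$, so $q\notin\Gamma$.

**Step 2: all sellers post $h$ just before $t_0$.** By continuity and Lemma 1, all posted prices lie in $\Gamma$ almost everywhere on a left neighborhood of $t_0$. Fix a seller $i$ and a price $q\in\Gamma$ with $q<h$. Put $Z_t=A_t(q\vee X^i_t)$, so that $A_t(h)\le Z_t\le A_t(q)$. Almost everywhere on this neighborhood, (3) gives
$$\dot G^i_t(h)=-hA_t(h)+\theta X^i_tA_t(h),\qquad \dot G^i_t(q)\ge-qA_t(q)+\theta q\big(A_t(q)-Z_t\big)+\theta X^i_tZ_t.$$
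The inequality uses $A_t(q\vee X_t^{i'})\le A_t(q)$ for $i'\ne i$. Subtracting, and using $q\ge b$ and $X^i_t\ge b$, we obtain
$$\frac d{dt}\big[G^i_t(q)-G^i_t(h)\big]\ \ge\ \theta b\big(A_t(q)-A_t(h)\big)-\big(qA_t(q)-hA_t(h)\big).\tag{6}$$

We claim that the right side is positive at $t_0$. Since $q$ and $h$ are tied,
$$qA_{t_0}(q)-hA_{t_0}(h)=W_{t_0}(q)-W_{t_0}(h).$$
This is one seller's future revenue from the $A_{t_0}(q)-A_{t_0}(h)>0$ customers with valuation in $[q,h)$. Each of them buys with probability less than $1$ and pays at most $\pi\le b$, and the seller receives a share $\theta$. This proves the claim.

The right side of (6) is continuous, so it is positive near $t_0$. The bracket on the left vanishes at $t_0$, so it is negative just before $t_0$. This holds for every $i$ and every $q\in\Gamma\setminus\{h\}$. By Lemma 1, all sellers post $h$ almost everywhere just before $t_0$. Since $h\ge\pi$, this contradicts the minimality of $t_0$. Hence $t_0=0$, and the sellers follow a common markdown $T$.

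**Step 3: normality.** Under any common markdown, $G_{T_j}(p_j)=(p_j-\theta y_j)a_j$ and $G_{T_j}(p_{j+1})=(p_{j+1}-\theta y_j)(a_j+n_{j+1})$. Thus
$$F^\theta_j(T)=G_{T_j}(p_j)-G_{T_j}(p_{j+1}).\tag{7}$$
Fix $S\in K$. Partition $\{1,\dots,k-1\}$ into maximal blocks $\{u,\dots,v\}$ on which $T_j$ has a common value $t$. For one block, put $\gamma_j=G_t(p_j)-\max_qG_t(q)\le0$. Summation by parts gives
$$\sum_{j=u}^vF_j^\theta(T)(S_j-t)=\gamma_u(S_u-t)+\sum_{j=u+1}^v\gamma_j(S_j-S_{j-1})+\gamma_{v+1}(t-S_v).$$
The middle sum is nonpositive. If $t>0$, then $p_u$ is posted just before $t$, so $\gamma_u=0$. Otherwise $S_u-t\ge0$. If $t<\lambda$, then $p_{v+1}$ is posted just after $t$, so $\gamma_{v+1}=0$. Otherwise $t-S_v\ge0$. Every term is therefore nonpositive, and summing over the blocks completes the proof. ∎

### A.3. Proof of Proposition 3

Define the discounted analogues of $W$ and $G$ by
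$$w_t(q)=\theta\int_t^Le^{-r(s-t)}X_sB_s(q\vee X_s)\,ds,\qquad g_t(q)=qB_t(q)-w_t(q).$$
Suppose that $X$ posts $u$ on a window of length $\varepsilon$ that starts or ends at $t$. As in Section A.1, replacing $u$ by $q$ there changes $J$ by
$$\theta e^{-rt}\varepsilon\,\big(g_t(q)-g_t(u)\big)+o(\varepsilon).\tag{8}$$

**Lemma 5 (No Gain from an Opening Sale).** *Let $X$ maximize $J$ among markdowns, and let $q\in\mathcal P$ be below its first price $X_0$. Then $g_0(q)\le g_0(X_0)$.*

*Proof.* Write $w_t=w_t(q)$ and
$$\alpha_t=B_t(X_t),\qquad\beta_t=B_t(q),\qquad z_t=\theta\int_t^LX_se^{-(s-t)}ds,\qquad h_t=(X_t-z_t)\alpha_t.$$
Since $X$ is a markdown and $\theta+r=1$, we have $z_t\le\theta X_t$ and $h_t=g_t(X_t)$. Any price change inside $(0,L)$ can be moved in either direction without leaving the class of markdowns. So (8) shows that $h$ is continuous. We define $h_L>0$ as the left limit. Between price changes,
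$$\dot\alpha=-\theta\alpha,\qquad\dot z=z-\theta X,\qquad\dot h=-rz\alpha.$$

Let $\sigma>0$ be the first time at which the price is at most $q$, or $L$ if there is none. On $[0,\sigma)$ we have $0<\alpha\le\beta$ and
$$\dot\beta=-\theta\alpha,\qquad\dot w=rw-\theta X\alpha.$$
Posting $q$ on a short window ending at $\sigma$ produces another markdown. By (8),
$$g_\sigma(q)=(q-z_\sigma)\beta_\sigma\le h_\sigma.\tag{9}$$
We need two further inequalities on $[0,\sigma]$.

*First, $(q-z)\beta\le h$.* This holds at $\sigma$ by (9). Before $\sigma$,
$$\frac d{dt}\big[h-(q-z)\beta\big]=(\theta q-z)\alpha-(\theta X-z)\beta\le0,$$
because $q\le X$, $z\le\theta X$ and $0<\alpha\le\beta$.

*Second, $rw\le\theta h$.* Let $v_t=w_t(p_k)\ge w_t$. On all of $[0,L]$ we have $\dot v=rv-\theta X\alpha$, and therefore
$$\frac d{dt}(\theta h-rv)=r(\theta h-rv).$$
The function $\theta h-rv$ is continuous and positive at $L$, so it is positive throughout.

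Now let $\Delta_t=h_t-g_t(q)=h_t+w_t-q\beta_t$. Almost everywhere on $[0,\sigma]$,
$$\dot\Delta=(rw-\theta h)+(\theta q-z)\alpha\ \le\ \frac\alpha\beta(rw-\theta h)+\frac\alpha\beta(h-rq\beta)\ =\ r\frac\alpha\beta\,\Delta.$$
Here we bounded the first term using $rw\le\theta h$ and $\alpha\le\beta$, and the second using $z\ge q-h/\beta$. Thus $\Delta_t\exp(-r\int_0^t\alpha_s/\beta_s\,ds)$ is nonincreasing. It is nonnegative at $\sigma$ by (9), so $\Delta_0\ge0$. ∎

We now prove the proposition. Fix $q\in\mathcal P$. Let $\Phi(s)$ be the largest value of $J$ among policies that post $q$ on $[0,s)$ and follow an arbitrary markdown on $[s,L]$. The maximum is attained by compactness. Changing a policy on a set of measure $\varepsilon$ changes $J$ by $O(\varepsilon)$, uniformly over policies. Hence $\Phi$ is Lipschitz.

Take $s\in(0,L)$ and a policy attaining $\Phi(s)$. Its second part is a best markdown for the weights remaining at time $s$ and the horizon $L-s$. Let $u$ be the first price of that markdown.

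- If $u\le q$, the same policy is feasible for $\Phi(s-\varepsilon)$.
- If $u>q$, posting $u$ on $[s-\varepsilon,s)$ gives a policy that is feasible for $\Phi(s-\varepsilon)$. By (8) and Lemma 5, this loses at most $o(\varepsilon)$.

In both cases $\Phi(s-\varepsilon)\ge\Phi(s)-o(\varepsilon)$. So $\Phi'\le0$ almost everywhere, and $\Phi(s)\le\Phi(0)$. That is, a constant price followed by a markdown never beats the best markdown.

This holds for all weights and horizons. It follows by induction on the number of pieces that no piecewise constant policy beats the best markdown: replace all pieces after the first by a markdown, and apply the previous paragraph. Finally, every policy is a limit in measure of piecewise constant policies, and $J$ is continuous under such limits. ∎

## Appendix B. Omitted Proofs from Section 4

### B.1. Proof of the Inequality in Theorem 3

Primes denote the monopolist's quantities. By Lemma 3, $H'_t$ equals a constant $\mu$. By Proposition 2, $T\le T'$. Hence $A_\lambda\le A'_\lambda$, and so $H_\lambda\le\mu$. Lemma 3 then gives
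$$H_t-\mu\le(1-\theta)R_N\quad\text{for all }t.\tag{10}$$

Fix a type $j$. Let $x,z,H$ be the values in the $N$-seller market at time $T_{j-1}$. Let $x',z'$ be the monopolist's values at time $T'_{j-1}$. We claim that
$$n_j(z'-z)\le(1-\theta)R_N.\tag{11}$$
We may assume that $z'>z$. Define
$$f(q)=(q-z)(D(q)-x)-(q-z')(D(q)-x')=(z'-z)(D(q)-x)+(q-z')(x'-x).$$
Since $z'>0$, we have $T'_{j-1}<\lambda$. Let $q'$ be the price that the monopolist posts just after this time. Then $z<z'\le q'\le p_j$. Lemma 4, applied in both markets, gives $f(q')\le H-\mu$.

Suppose that $x>x'$. Then $T_{j-1}>0$, and the $N$ sellers post some price $q>p_j$ just before $T_{j-1}$. Lemma 4, applied in both markets, gives $H-\mu\le f(q)$. But $f$ is strictly decreasing on $\mathcal P$ when $z'>z$ and $x>x'$. So $f(q)<f(q')$, a contradiction.

Hence $x\le x'$. Only types $1,\dots,j-1$ buy before $T_{j-1}$, so $D(q')-x\ge n_j$. It follows that
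$$n_j(z'-z)\le f(q')\le H-\mu,$$
and (10) gives (11).

Finally, $z=\theta y_{j-1}(T)$ and $z'=y_{j-1}(T')$. Summing (11) over $j$ and using (1), we get $R_1-\theta R_N\le k(1-\theta)R_N$, as required. ∎

### B.2. Tightness in Theorems 2 and 3

**The upper bound in Theorem 2.** We choose the switching times first and then fit the instance to them. Fix $u\in(0,1)$ and put $u_j=\theta^{k-j}u$. Define $T$ by $1-e^{-(T_j-T_{j-1})}=u_j$, and let $\lambda=T_k$. For $\eta\in(0,1)$, set
$$p_j=\eta^j,\qquad n_1=\frac1{p_1},\qquad n_{j+1}=\frac{\delta_j\,a_j(T)}{p_{j+1}-\theta y_j(T)}.$$
The recursion is well defined and positive, since $a_j$ involves only $n_1,\dots,n_j$ and $y_j<p_{j+1}$. It makes $F^\theta(T)=0$, so $T$ is the equilibrium.

Let $\eta\to0$. Then $y_{j-1}/p_j\to u_j$. If $n_\ell p_\ell\to1$ for all $\ell\le j$, then $\delta_ja_j\to1-u_j$, and so
$$n_{j+1}p_{j+1}\to\frac{1-u_j}{1-\theta u_{j+1}}=1.$$
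By induction, $n_jp_j\to1$ for every $j$. Hence $M\to1$, and by (1), $R_N\to\sum_ju_j=u\sum_{j=0}^{k-1}\theta^j$. Since $\mathrm{FIX}\le M$, letting $u\to1$ proves tightness.

**The lower bound in Theorem 2.** Suppose that
$$p_jD(p_j)\le\big(1-\theta+\theta e^{-\lambda}\big)\,p_kD(p_k)\quad\text{for all }j<k.\tag{12}$$
Let $T$ post $p_k$ throughout. For this profile, the right side of (12) equals $G_0(p_k)$, and the left side is at least $G_0(p_j)$. By (7), for every $S\in K$,
$$\sum_{j<k}F^\theta_j(T)\,S_j=\sum_{j<k}(S_j-S_{j-1})\big(G_0(p_j)-G_0(p_k)\big)\le0.$$
So the equilibrium is a fixed price. Its revenue is at most $\mathrm{FIX}$, and hence equal to it. Condition (12) holds whenever $n_k$ is large enough.

**Theorem 3.** The case $N=1$ is trivial. For $N\ge2$, fix $0<\omega<1-\theta$. Take $p_j=\eta^j$, $n_kp_k=1$ and $n_jp_j=\omega$ for $j<k$. For small $\eta$, condition (12) holds for every $\lambda$. Thus $R_N\le p_kD(p_k)$, which tends to $1$ as $\eta\to0$. A monopolist who spends equal time at each price earns at least $(1+(k-1)\omega)(1-e^{-\lambda/k})$. Letting $\lambda\to\infty$, then $\eta\to0$, and then $\omega\to1-\theta$ gives the ratio $k-(k-1)/N$.

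These examples use real $n_j$. The equilibrium is unchanged when all $n_j$ are scaled together. It is also continuous in $(n_j)$, being the unique solution of a closed condition on the compact set $K$. Rational approximation and scaling therefore give examples with integer counts. ∎

## Appendix C. Omitted Proofs from Section 5

### C.1. Proof of Theorem 5

**(a)** By Theorem 4, $T^N$ decreases to a limit $T^\infty\in K$. The corresponding functions $A_t(q)$ converge uniformly, and $0\le W_t(q)\le\theta U\to0$.

Take $t\in(T^\infty_{j-1},T^\infty_j)$. For large $N$, the equilibrium posts $p_j$ at time $t$, so $p_j$ maximizes $G_t$. In the limit, $p_j$ maximizes $qA_t(q)$. Hence $T^\infty$ is greedy. Letting $t\downarrow0$ shows that its first price is a monopoly price.

**(b)** We have $H_0\le M$ and $H_t\le X_tA_t(X_t)$. Lemma 3 therefore gives $\dot H_t\le-(1-\theta)H_t$ almost everywhere. Since $\theta\le1/2$, it follows that $H_t\le Me^{-t/2}$.

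At $t=T^N_{k-1}$, we have $z_t\le\theta p_k$ and $D(p_k)-x_t\ge n_k$. Lemma 4 gives $H_t\ge n_kp_k/2$. Comparing the two bounds yields $T^N_{k-1}\le\tau$.

By (5), the total surplus lies between $U(1-e^{\tau-\lambda})$ and $U(1-e^{-\lambda})$. By Theorem 2,
$$M(1-e^{-\lambda})\le R_N\le\frac N{N-1}M.$$
Subtracting, and using $U\ge M$, gives the bounds on $C_N$. The limit follows. ∎
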